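# How Much Does a Fixed Aggregation Period Cost in Semi-Asynchronous Over-the-Air Federated Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the semi-asynchronous over-the-air scheme PAOTA of Kou, Ji, Zhong and Zhang, each device signals when its local training ends, yet the server aggregates on a fixed clock. We ask how many more uploads the server could collect, with the same number of aggregations, by adapting the aggregation times to these signals. For latencies that are mixtures of exponentials, a class containing standard heavy-tailed laws, we prove that the clock is the best of all timetables fixed in advance. Moreover, every adaptive rule on $K$ devices is matched by the clock on $K+O(\log K)$ devices, with a constant independent of the latency law and the period. An explicit rule shows that the logarithm is necessary. For $L$ exponential components, at most $1.09L$ extra devices suffice. Outside this class, the clock can lose a constant factor.

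**Index Terms:** Federated edge learning, periodic aggregation, over-the-air computation, adaptivity gap.

## I. Introduction

Over-the-air computation (AirComp) lets any number of edge devices upload their models in one slot. The spectrum cost of training is therefore the number of aggregations. Since uploads must be simultaneous, a device that finishes early sits idle until the next aggregation. The aggregation times thus determine how much local training a given amount of spectrum buys.

PAOTA [1], following the time-triggered scheme of [2], spaces the aggregations equally. Its parameter server (PS) receives a ready signal from every device, but the signals have no effect on the timing. The PS could instead wait for enough ready devices, or take into account how long each straggler has been running. We determine how much is lost by not doing so.

The closest optimality results concern exponential latencies. Assaf and Shanthikumar [3] proved, in the language of machine maintenance, that waiting for a fixed number of completions is then optimal. Dutta *et al.* [4] computed the runtime of this counting rule for distributed SGD with exponential latencies, and bounded or simulated it for other laws. Kar *et al.* [5] optimized the count in a closed Markovian batching system. Hajek [6] proved that regular spacing is optimal in an exponential queue without feedback. Ritchken and Wilson [7] allow general lifetimes but renew the whole group at once. In PAOTA, stragglers keep running across aggregations, so the state contains up to $K$ ages. We know of no earlier comparison between the clock and all adaptive rules in this setting.

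We measure the value of adaptivity in extra devices, as Bulow and Klemperer [8] measure the value of an optimal auction in extra bidders. Our contributions are the following.

- For every mixture of exponentials, adaptivity is worth $O(\log K)$ devices, and uneven timetables are worth nothing (Theorem 1 and Corollary 1).
- For a suitable mixture, a rule based on the stragglers' ages gains $\Omega(\log K)$ devices. With $L$ components, the supremum of the gain lies between $L-1$ and $1.09L$ (Theorems 1 and 2).
- For general laws, a timetable can beat the clock by 29%. Under an aperiodicity condition, the clock still maximizes expected participation in the worst rounds (Proposition 1).

## II. System Model

### A. Aggregation Triggers

The system has one PS and $K$ devices. Aggregations occur at times $0=t_0<t_1<\cdots$, with gaps $g_r=t_{r+1}-t_r$. Let $b_k^r\in\{0,1\}$ indicate that device $k$ is ready at $t_r$, and put $n_r=\sum_k b_k^r$, with $n_0=K$.

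At $t_r$, each ready device uploads, receives the new global model and starts a new training *job*. The other devices keep working. Transmission time is neglected. Job latencies are independent copies of a positive variable $T$ with finite mean and tail $G(t)=\Pr(T>t)$.

A *trigger* chooses the $t_r$ as stopping times of the ready signals, possibly using randomness independent of the latencies. A *timetable* is a trigger with deterministic $t_r$. The *clock* of PAOTA is $t_r=r\Delta$.

### B. Aggregation via AirComp

Let $\mathbf w_k$ be the last model received by device $k$, let $\boldsymbol\delta_k$ be its local update, and let $\mathbf z^r$ be the channel noise. With equal powers $p$ and $n_r\ge1$, the update in [1] gives each uploader the model
$$\frac1{n_r}\sum_k b_k^r(\mathbf w_k+\boldsymbol\delta_k)+\frac{\mathbf z^r}{n_rp}.$$
This is a gossip step among the uploaders, as in [9]. It changes the mean model $\frac1K\sum_k\mathbf w_k$ by exactly
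$$\frac1K\sum_k b_k^r\boldsymbol\delta_k+\frac{\mathbf z^r}{Kp}.$$
Each upload therefore contributes one local update with weight $1/K$. Each aggregation costs one slot and one noise vector, whatever the number of uploaders. This motivates maximizing uploads at a given rate of aggregations.

### C. Gain of a Trigger

A trigger *meets the budget* $\Delta$ if $\limsup_R \mathbb E t_R/R\le\Delta$. Its *yield* is
$$\nu=\limsup_{R\to\infty}\frac1R\,\mathbb E\sum_{r<R}n_r .$$
By the renewal theorem, the clock has yield $K/m(\Delta)$, where
$$m(\Delta)=\mathbb E\lceil T/\Delta\rceil=1+\sum_{j\ge1}G(j\Delta).$$
The *gain* of the trigger is
$$\Gamma=\nu\, m(\Delta)-K .$$
It is the number of extra devices that the clock needs to reach the yield $\nu$.

## III. Gain Analysis and Trigger Design

We first bound the gain of all triggers. We then construct a trigger that attains the order of the bound, and finally examine other latency laws. Throughout, $c$ and $C$ denote positive absolute constants that may change between lines.

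### A. Upper Bound on the Gain

**Assumption 1.** *There is a probability measure $\mu$ on $(0,\infty)$ such that $G(t)=\int e^{-st}\mu(ds)$.*

This covers hyperexponential and Lomax (Pareto II) laws, as well as Weibull and gamma laws of shape at most one [10].

Rescale time so that $\Delta=1$, and fix a trigger that meets the budget and has $\nu>0$.

**Lemma 1.** *There is a finite sum $G_0(t)=\sum_l\mu_le^{-s_lt}$, with positive weights and distinct positive rates, such that:*

1. *$G_0\le G$ on $[0,\infty)$;*
2. *at most $\lceil\ln 2K\rceil$ of the rates exceed $1$;*
3. *$\sum_{j\ge1}(G(j)-G_0(j))\le2/K$.*

*Proof:* See Appendix A. ∎

Since $G_0\le G$, we may generate each job in two stages. At its start, it receives type $l$ with probability $\mu_l$, or no type with the remaining probability. The first stage of a type-$l$ job is exponential with rate $s_l$, and that of an untyped job has length zero. When the first stage ends, the full latency is drawn from the monotone coupling of $G_0$ and $G$. The $t_r$ remain stopping times when these draws are revealed as they occur.

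Let $B_l(t)$ count the type-$l$ jobs in their first stage. For a process $Y$, let $Y_r$ be its value at $t_r$ after any completion and before the new jobs start. Let $Y_r^+$ be its value after they start. Write
$$\langle a_r\rangle=\frac1R\mathbb E\sum_{r<R}a_r,\qquad \langle\!\langle Y\rangle\!\rangle=\frac1R\mathbb E\int_0^{t_R}Y\,dt .$$
We let $R\to\infty$ along a subsequence with $\langle n_r\rangle\to\nu$, and omit terms that vanish in this limit. In particular, $\langle g_r\rangle\le1$ and $\langle n_r^2\rangle\ge\nu^2$. Define
$$Q_l=\langle n_rB_{l,r}\rangle+\frac{\mu_l}2\langle n_r^2\rangle-\frac{\mu_l\nu^2}2\coth\frac{s_l}2 .$$
Multiply $K\ge n_r+\sum_lB_{l,r}$ by $n_r$ and average. Since $\frac12\coth\frac s2=\frac12+\sum_{j\ge1}e^{-sj}$, we obtain
$$K\nu\ \ge\ \nu^2\Big(1+\sum_{j\ge1}G_0(j)\Big)+\sum_lQ_l. \tag{1}$$

Both bounds on the $Q_l$ use the following identity. If $b=ae^{-\gamma}$, then $a-b=(a+b)\tanh\frac\gamma2$, so for every $\theta$,
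$$a^2-b^2=2\theta(a-b)-\theta^2\tanh\tfrac\gamma2+(a+b-\theta)^2\tanh\tfrac\gamma2 . \tag{2}$$
The same hyperbolic tangent appears in the formula of Leinster and Willerton [11] for the magnitude of a finite subset of the line.

**Lemma 2.** *For every type $l$,*
$$Q_l\ge-\nu\Big(\frac1{e-1}+\frac{1-\mu_l}2\Big).$$

*Proof:* Drop the index $l$ and put $\sigma=1/(e-1)$. Define
$$Y=B+\sigma,\qquad \gamma_r=\ln(Y_r^+/Y_{r+1})\ge0.$$
A decrease of $B$ from $i$ to $i-1$ adds $\ln\frac{i+\sigma}{i-1+\sigma}$ to $\gamma_r$. This amount is at most $1/i$, because $\frac1{e^x-1}-\frac1x$ is increasing and equals $\sigma-1$ at $x=1$. Such decreases occur at rate $si$. Hence $\langle\gamma_r\rangle\le s\langle g_r\rangle\le s$, whichever stopping times are used.

Apply (2) with $a=Y_r^+$, $b=Y_{r+1}$ and $\theta=\mu\nu\coth\frac s2$. Since $Y$ is bounded, $\langle Y_r^+-Y_{r+1}\rangle=\mu\nu$. Concavity of $\tanh$ gives
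$$\langle (Y_r^+)^2-Y_{r+1}^2\rangle\ge\mu^2\nu^2\coth\tfrac s2 .$$
The increment $Y_r^+-Y_r$ is conditionally binomial with parameters $(n_r,\mu)$. By telescoping, the left side therefore equals
$$\big\langle 2\mu n_r(B_r+\sigma)+\mu^2n_r^2+\mu(1-\mu)n_r\big\rangle .$$
Dividing by $2\mu$ proves the lemma. ∎

There may be arbitrarily many types with $s_l\le1$, so these must be handled together.

**Lemma 3.** $\ \sum_{l:\,s_l\le1}Q_l\ge-C\nu\ln 2K$.

*Proof:* See Appendix B. ∎

**Theorem 1.** *Under Assumption 1, for every $K$ and $\Delta$, every trigger that meets the budget $\Delta$ satisfies*
$$\Gamma\le C\ln 2K .$$
*If $G$ is a mixture of $L$ exponentials, then also*
$$\Gamma\le\frac L{e-1}+\frac{L-1}2 . \tag{3}$$

*Proof:* By (1), Lemma 1 and $\nu\le K$, we have $\nu\Gamma\le2\nu-\sum_lQ_l$. Apply Lemma 2 to the at most $\lceil\ln2K\rceil$ types with $s_l>1$, and Lemma 3 to the others. For (3), take $G_0=G$ in (1) and sum Lemma 2 over all types. ∎

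Bound (3) is attained for $K=L=1$ by aggregating at every completion.

**Corollary 1.** *Under Assumption 1, no timetable that meets the budget has a higher yield than the clock. This remains true if each device has its own mixture of exponentials.*

*Proof:* Let $u$ be the yield of one device under the timetable. Then $K$ independent copies of that device have yield $Ku$. Theorem 1 gives $K(u\,m(\Delta)-1)\le C\ln2K$ for all $K$, so $u\le1/m(\Delta)$. Apply this to each device separately. ∎

### B. A Trigger with Logarithmic Gain

To attain the logarithm, we use stragglers on $J$ separated time scales and define their law through a spectral factor $f$. For $q>1$ and small $\varepsilon>0$, put $\rho_l=q^{l-1}$, $s_l=\varepsilon^l$ and $A=\sum_{l=1}^J\rho_l$. Set
$$f(u)=\sum_{l=1}^J\rho_ls_le^{-s_lu},\qquad G(a)=2\int_0^\infty f(u)f(u+a)\,du,\qquad \phi=\frac fG . \tag{4}$$
Then $G$ is a sum of $J$ exponentials with $G(0)=O(\varepsilon)$. The remaining probability $1-G(0)$ is assigned to one very fast exponential.

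> **Algorithm 1: Age-weighted trigger**
>
> **Require:** the weight function $\phi$ and a parameter $0<M<K$.
>
> 1. Record the age of every running job, using the ready signals.
> 2. Maintain $X=\sum_{\text{running jobs}}\phi(\text{age})$.
> 3. Aggregate whenever $X\le M/(2A)$.

Appendix C analyzes this rule, with a short pause after each aggregation and occasional restarts.

**Theorem 2.** *For every $K\ge16$, there are a finite mixture of exponentials, a budget and a trigger meeting it with*
$$\Gamma\ge\tfrac1{12}\log_2K-2 .$$
*For each $L\ge2$, the supremum of $\Gamma$ over all $K$, budgets, triggers and mixtures of $L$ exponentials is at least $L-1$.*

*Proof:* See Appendix C. ∎

By Theorems 1 and 2, the worst-case cost of the clock under Assumption 1 is $\Theta(\log K)$ devices.

### C. Other Latency Laws

**Proposition 1.**

*(a) For some two-point latency law, a timetable meeting a budget $\Delta$ collects at least $1.29$ times as many uploads per unit time as any clock of period at least $\Delta$. In particular, $\Gamma\ge0.29K$.*

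*(b) For every latency law, every timetable meeting the budget $\Delta$ has $\liminf_r\mathbb En_r\le K/m(\Delta)$. The clock attains this value if $\lceil T/\Delta\rceil$ is aperiodic.*

*Proof:* (a) Let $T=1$ with probability $2/N$, and $T=N^{-2}$ otherwise. Repeat a burst of $N$ aggregations spaced $N^{-2}$ apart, followed by a pause of length $1$. The mean gap $\Delta$ is at least $1/N$.

All devices are ready when a burst begins. Each therefore averages
$$\sum_{j<N}(1-2/N)^j\sim\tfrac N2(1-e^{-2})$$
uploads in a cycle of length $1+o(1)$. Under a clock of period at least $\Delta$, the mean time between a device's uploads is at least $(1-2/N)/N+2/N\sim3/N$. The ratio of the upload rates is thus at least $\frac32(1-e^{-2})-o(1)$, which exceeds $1.29$ for large $N$.

(b) Let $u_r=\mathbb En_r/K$. Conditioning on a device's latest start gives $\sum_{i\le r}u_iG(t_r-t_i)=1$. For $\Delta'>\Delta$, the sequence $t_r-r\Delta'$ tends to $-\infty$. As in the classical cycle lemma, consider its infinitely many record minima. At each of them, $t_r-t_{r-j}\le j\Delta'$ for all $j\le r$, so
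$$\sum_{j\le r}u_{r-j}G(j\Delta')\le1.$$
Fatou's lemma gives $m(\Delta')\liminf u_r\le1$. Let $\Delta'\downarrow\Delta$ and use the right-continuity of $G$. The statement about the clock is the discrete renewal theorem. ∎

The uniform law simulated in [1], with its period of 8 s, is covered by part (b). It does not satisfy Assumption 1.

## IV. Numerical Results

The following values come from closed forms. Take $K=100$ and a mean latency of 10 s, as in [1], but with an exponential law. The rule that waits for $n$ ready devices has mean period $\Delta=10\sum_{i=K-n+1}^K1/i$. The clock with that period has yield $K(1-e^{-\Delta/10})$.

**Table I. Counting rule and clock at the same budget**

| Yield $n$ of counting rule | $\Delta$ (s) | Yield of clock | Gain $\Gamma$ |
|---|---|---|---|
| 1 | 0.10 | 0.995 | 0.501 |
| 50 | 6.88 | 49.75 | 0.501 |
| 100 | 51.87 | 99.44 | 0.562 |

The bound (3) is $0.582$ in each case. For any mixture of three exponentials it is below $2.75$, so a clock with 103 devices beats every trigger with 100.

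## V. Conclusion

For mixtures of exponentials, the fixed period of PAOTA is an optimal timetable. Using the ready signals to time aggregations is worth $\Theta(\log K)$ devices in the worst case. These results concern upload throughput and do not by themselves compare training losses. The best constant in front of the logarithm remains open.

## Appendix A: Proof of Lemma 1

We use two classical facts.

- **Krein's theorem** [12, Ch. II]. Suppose every nontrivial combination of $2J$ continuous functions on a compact interval has at most $2J-1$ zeros there. Then any finite positive measure on that interval gives these functions the same integrals as some positive measure with at most $J$ atoms.
- **Descartes' rule for exponential sums** [13, Part V]. The number of real zeros of a nonzero sum $\sum_ic_ie^{-s_it}$, counted with multiplicity, is at most the number of sign changes of the $c_i$ when they are ordered by $s_i$.

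First round the rates up to a fine grid and discard those above a large cutoff. This gives a finite sum below $G$. By dominated convergence, we may arrange that $\sum_{j\ge1}G(j)$ decreases by at most $1/K$.

Let $J=\lceil\ln2K\rceil$, and let $\lambda$ be the part of the resulting measure on $(1,\infty)$. If $\lambda$ has at most $J$ atoms, we are done.

Otherwise, consider the functions $e^{-js}$ and $se^{-js}$ for $1\le j\le J$, on the convex hull of the support of $\lambda$. They satisfy Krein's hypothesis by Rolle's theorem. Let $\lambda'$ be the resulting measure with at most $J$ atoms. The nonzero exponential sum
$$E(t)=\int e^{-st}(\lambda-\lambda')(ds)$$
has zeros of multiplicity at least two at $1,\dots,J$. It has at most $J$ negative coefficients, hence at most $2J$ sign changes.

Descartes' rule forces exactly $2J$ sign changes, so both extreme coefficients are positive. It also shows that the listed zeros are exactly double and that there are no others. Therefore $E\ge0$.

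Replace $\lambda$ by $\lambda'$. The additional loss is $\sum_{j>J}E(j)\le\sum_{j>J}e^{-j}\le1/K$. ∎

## Appendix B: Proof of Lemma 3

List the relevant types as $1\ge s_1>s_2>\cdots$, and put $\pi_l=\mu_l/s_l$. For fixed $R$, start no jobs after round $R-1$. Define
$$v_l(t)=\sum_{r<R:\ t_r\le t}n_re^{-s_l(t-t_r)},\qquad Z_l=\mu_lv_l-B_l .$$
Thus $Z_l$ is the shortfall of type-$l$ jobs relative to their predicted number. We show that a trigger gains only by correlating its rounds with the $Z_l$, and that it pays for departing from the clock.

The boundary terms below vanish because
$$\mathbb E\sup_{t\le t_R}v_l(t)^2=O(\sqrt R).$$
To see this, let $N_j$ count the starts in $[j,j+1)$. Each new job outlasts this window with probability at least $G(1)>0$. Given the past, $N_j$ is therefore dominated by a sum of $K$ geometric variables. Hence $\mathbb E\sum_{j\le t_R}N_j^4=O(R)$. On $[0,t_R]$, the process $v_l$ is at most a fixed multiple of $\max_{j\le t_R}N_j$, and the claim follows.

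### A. Cost of Departing from the Clock

Fix $l$, drop the index, and put $\theta=\nu\coth\frac s2\in[2\nu/s,3\nu/s]$. Let $D(g)\ge0$ be the tangent line of $g\mapsto\tanh\frac{sg}2$ at $g=1$, minus the function itself. Define
$$S=\tfrac12\Big\langle (v_r^++v_{r+1}-\theta)^2\tanh\tfrac{sg_r}2+\theta^2D(g_r)\Big\rangle .$$
Apply (2) with $a=v_r^+$ and $\gamma=sg_r$. Using $v_r^+=v_r+n_r$ and $\langle g_r\rangle\le1$, we get
$$\langle n_rv_r+\tfrac12n_r^2\rangle\ge\tfrac{\nu^2}2\coth\tfrac s2+S.$$
Consequently,
$$Q_l\ge\mu_lS_l-\langle n_rZ_{l,r}\rangle . \tag{5}$$

Let $\tau$ be the time since the last aggregation, and set
$$U_l=v_l-\nu\frac{e^{-s_l(\tau\wedge1)}}{1-e^{-s_l}},\qquad d(g)=\min\{(g-1)^2,|g-1|\}.$$
We claim that
$$P_l:=\langle\!\langle U_l^2\rangle\!\rangle+\nu^2\langle d(g_r)\rangle\le CS_l/s_l . \tag{6}$$

We have $D(g)=\int_1^g(g-u)D''(u)\,du$, with $D''\ge0$ everywhere and $D''(u)\ge cs^3u$ for $u\le4/s$. For $g\le4/s$, this gives $D(g)\ge cs^3(g-1)^2(g+2)$. For $g>4/s$, the range $1/s\le u\le2/s$ alone gives $D(g)\ge csg$. In both cases,
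$$\theta^2D(g)\ge c\nu^2s(g+2)\min\{(g-1)^2,s^{-2}\}\ge c\nu^2s\,d(g). \tag{7}$$

At time $u$ into a gap of length $g=g_r$,
$$U=\Big(v_r^+-\frac\theta{1+e^{-sg}}\Big)e^{-su}+\theta\Big(\frac{e^{-su}}{1+e^{-sg}}-\frac{e^{-s(u\wedge1)}}{1+e^{-s}}\Big).$$
The square of the first term integrates over the gap to exactly
$$\frac1{2s}(v_r^++v_{r+1}-\theta)^2\tanh\frac{sg}2.$$
The second term has absolute value at most $\theta\min\{1,2s|g-1|\}$. By (7), its square integrates to at most $C\theta^2D(g)/s$. This proves (6).

### B. Size of the Fluctuations

For a deterministic vector $a$, write $Z^a=\sum_la_lZ_l$. Let $Z^a_{*j}$ be the supremum of $|Z^a|$ on $(j,j+1]$, including the values both before and after new jobs start. We claim that
$$\frac1R\mathbb E\sum_{j\ge0}(Z^a_{*j})^2\le C\nu\sum_la_l^2\pi_l . \tag{8}$$

Order the jobs by starting time. Whether and when a job starts is determined by the earlier jobs and the trigger's own randomness. For fixed $t$, the contributions of successive jobs to $Z^a(t)$ are therefore martingale differences. A job started $u$ time units earlier contributes conditional variance at most $\sum_la_l^2\mu_le^{-s_lu}$. Integrating in $t$ gives
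$$\frac1R\mathbb E\int_0^\infty(Z^a)^2dt\le\nu\sum_la_l^2\pi_l .$$
Since $s_l\le1$, the same bound holds for $Z^{a'}$, where $a_l'=s_la_l$.

Next, $Z^a(t)+\int_0^tZ^{a'}$ is the sum of two martingales, one from the type assignments and one from the compensated completions. Each has total variance at most $R\langle n_r\rangle\sum_la_l^2\mu_l$, and $\mu_l\le\pi_l$.

Finally, $Z^a_{*j}$ is at most $\int_j^{j+1}(|Z^a|+|Z^{a'}|)$ plus the oscillations of these two martingales on the window. Squaring, summing over $j$ and applying Doob's inequality proves (8).

### C. Gain from the Fluctuations

Fix a type $i$. We prove that, for any real numbers $c_l$ with $l\ge i$,
$$\sum_{l\ge i}c_l\langle n_rZ_{l,r}\rangle\le s_iS_i+CV,\qquad V=\nu\sum_{l\ge i}c_l^2\pi_l . \tag{9}$$
Define
$$\kappa_x(u)=\frac{e^{x(u\wedge1)}-1}{e^x-1},\qquad k_l=\kappa_{-s_i}-\kappa_{s_l},\qquad \beta_l=\frac{s_l}{1-e^{-s_l}}-\frac{s_i}{e^{s_i}-1}.$$
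The function $k_l$ vanishes at $0$ and on $[1,\infty)$. Since $s_l\le s_i\le1$, we have $|k_l''|\le4s_i$ on $(0,1)$ and $|\beta_l|\le2s_i$.

Consider the process
$$H=U_i-\nu\frac{e^{s_l(\tau\wedge1)}}{e^{s_l}-1}.$$
At $t_r$ it jumps by $n_r-\nu k_l(g_{r-1})$, an amount known before the new types are drawn. Between aggregations,
$$\dot H-s_lH=-(s_i+s_l)U_i+\nu\beta_l\mathbf 1_{\{\tau>1\}} .$$
Apply the product rule to $HZ_l$. The martingale terms have mean zero, because $H$ is bounded for fixed $R$. We obtain
$$\langle n_rZ_{l,r}\rangle=(s_i+s_l)\langle\!\langle U_iZ_l\rangle\!\rangle+\nu\langle k_l(g_{r-1})Z_{l,r}\rangle-\nu\beta_l\langle\!\langle\mathbf 1_{\{\tau>1\}}Z_l\rangle\!\rangle . \tag{10}$$
The term $r=0$ is absent since $Z_{l,0}=0$. Multiply (10) by $c_l$ and sum over $l\ge i$. We show that each of the three resulting terms is at most $Cs_i\sqrt{P_iV}$.

*First term.* Apply Cauchy–Schwarz and (8) with $a_l=(s_i+s_l)c_l$.

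*Second term.* For $g\le1$,
$$k_l(g)=-\int_0^1(g\wedge u)(1-g\vee u)\,k_l''(u)\,du ,$$
and the kernel is at most $g(1-g)$. For fixed $u$, take $a_l=c_lk_l''(u)$. The gaps of length at most $1$ that end in a given unit window have total length at most $2$. Thus
$$\sum_{r:\,g_{r-1}\le1}g_{r-1}(1-g_{r-1})|Z_r^a|\le\Big(\sum_rd(g_r)\Big)^{1/2}\Big(2\sum_j(Z_{*j}^a)^2\Big)^{1/2}.$$
Take expectations, use Cauchy–Schwarz and (8), and integrate over $u$.

*Third term.* Within $[0,t_R]$, the set $\{\tau>1\}$ consists of intervals of lengths $(g_r-1)_+$, separated by at least $1$. Let $\ell_j$ be its measure in $(j,j+1]$. Each window meets at most one of these intervals in positive measure, so $\sum_j\ell_j^2\le\sum_rd(g_r)$. With $a_l=c_l\beta_l$, the integral of $|Z^a|$ over the set is at most $\sum_j\ell_jZ_{*j}^a$. Cauchy–Schwarz and (8) apply again.

By (6), the three terms total at most $C\sqrt{s_iS_iV}$. The arithmetic–geometric mean inequality gives (9).

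### D. Summation over Types

We charge the fluctuations of each type to the costs $S_i$ of all types at least as fast. Put
$$y_l=\sum_{i\le l}\pi_i,\qquad\omega_l=\min\{1,\nu y_l\},\qquad\Omega_l=\sum_{i\le l}\omega_i\pi_i .$$
Then
$$\Omega_l\ge\int_0^{y_l}\min\{1,\nu y\}\,dy\ge\omega_ly_l/2.$$
Starts and first-stage completions of each type differ by at most $K$, so $\langle\!\langle B_l\rangle\!\rangle=\nu\pi_l$. Since $\sum_lB_l\le K$, it follows that $\nu y_l\le K$ for every $l$.

Use (9) with $c_l=\omega_l/\Omega_l$, multiply by $\omega_i\pi_i$ and sum over $i$. This gives
$$\sum_l\omega_l\langle n_rZ_{l,r}\rangle\le\sum_i\omega_i\mu_iS_i+C\nu\sum_l\frac{\omega_l^2\pi_l}{\Omega_l}.$$
The last sum is at most
$$2\sum_l\pi_l\min\{\nu,1/y_l\}\le2\int_0^{K/\nu}\min\{\nu,1/y\}\,dy=2(1+\ln K).$$
When we combine this with (5), the $S_i$ cancel and
$$\sum_l\omega_lQ_l\ge-C\nu\ln2K.$$

The definition of $Q_l$ also gives $Q_l\ge-\nu^2\mu_l/(e^{s_l}-1)\ge-\nu^2\pi_l$. The types with $\omega_l<1$ have $\sum\pi_l<1/\nu$. Hence $\sum_l(1-\omega_l)Q_l\ge-\nu$. Adding the two bounds proves the lemma. ∎

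## Appendix C: Proof of Theorem 2

We first analyze an idealized system, in which the fast jobs have latency zero and successive aggregations may occur at the same instant. Part C removes this idealization.

### A. The Weight Function

From (4), $\int f=A$ and $\int G=A^2$. Also $G(a)=\sum_l\mu_le^{-s_la}$, where
$$\mu_l=\frac{\rho_ls_l}{\phi_l},\qquad\frac1{\phi_l}=2\sum_i\frac{\rho_is_i}{s_i+s_l}\in[1,2A].$$
Thus $\phi(a)$ is the average of the $\phi_l$ with weights $\mu_le^{-s_la}$, and $1/(2A)\le\phi\le1$. Its derivative is minus the covariance of $s_l$ and $\phi_l$ under these weights. Since $\phi_l$ increases with $s_l$, the function $\phi$ is nonincreasing.

As $\varepsilon\to0$ we have $\mu_l\asymp\varepsilon^l$. For each $u>0$, the weights at age $u/s_l$ therefore concentrate on the index $l$. Dominated convergence gives
$$\Theta:=\int_0^\infty f\phi=\sum_l\rho_l\int_0^\infty e^{-u}\phi(u/s_l)\,du\ \longrightarrow\ \sum_l\frac{\rho_l}{\rho_l+2\sum_{i<l}\rho_i}\ \ge\ 1+(J-1)\frac{q-1}{q+1}. \tag{11}$$

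### B. The Gain

Run $R$ rounds of Algorithm 1 and let the remaining jobs finish. Residual latencies have bounded means, so the time after $t_R$ is negligible. Each job contributes $\int G\phi=A$ to $\mathbb E\int X$. Hence $\langle\!\langle X\rangle\!\rangle=A\langle n_r\rangle$.

Now expand $X^2$ over ordered pairs of jobs. The diagonal term of each job has expected integral $\Theta$. Consider a new job and an older job of age $a$ that is still running. Given the ready signals so far, the product of their weights has expected integral
$$\int_0^\infty f(u)\frac{f(a+u)}{G(a)}\,du=\frac12 .$$
Round $r$ creates $n_r(K-n_r)$ such pairs, each counted twice. Pairs within one round contribute a nonnegative amount. Therefore
$$\langle\!\langle X^2\rangle\!\rangle\ge\langle n_r(K-n_r)\rangle+\Theta\langle n_r\rangle . \tag{12}$$

Put $x=M/(2A)$. At each aggregation $X\le x$, so at most $M$ devices are busy. Between aggregations $x<X\le x+Y$, where $Y$ counts the running jobs of the latest round.

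Pass to a subsequence with $\langle n_r\rangle\to\nu$ and $\langle g_r\rangle\to\Delta$. The preceding bounds give
$$\nu\ge K-M,\qquad\langle n_r^2\rangle\le\nu^2+M^2/4,\qquad 0<\Delta\le A\nu/x .$$
Since $Y^2\le1+2Y(Y-1)$,
$$\langle\!\langle X^2\rangle\!\rangle-\frac{A^2\nu^2}\Delta\le\langle\!\langle(X-x)^2\rangle\!\rangle\le\Delta+2K^2\!\int G^2\le\frac{2A^2\nu}M+2K^2A^2G(0).$$
Monotonicity of $G$ gives
$$m(\Delta)=1+\sum_{j\ge1}G(j\Delta)\ge1+A^2/\Delta-G(0).$$
Substitute these bounds into (12) and divide by $\nu$. For fixed $K,M,J,q$, we obtain
$$\Gamma\ge\Theta-\frac{M^2}{4(K-M)}-\frac{2A^2}M-O(\varepsilon). \tag{13}$$

For the first claim, take $q=2$, $M=\sqrt K$ and $J=\lfloor\frac14\log_2K\rfloor$. The two fractions in (13) are at most $1/3$ and $2$. By (11), the right side of (13) tends as $\varepsilon\to0$ to at least
$$\frac{J-5}3>\frac1{12}\log_2K-2.$$

For the second claim, take $J=L-1$ and $M=K^{1/3}$. Let $\varepsilon\to0$, then $K\to\infty$, then $q\to\infty$. The bound tends to $L-1$.

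### C. Positive Latencies

Replace latency zero by an exponential of rate $s_0$. The law becomes a mixture of $J+1$ exponentials, and $m(\cdot)$ can only increase.

Fix a large $R$ from the subsequence. Operate in cycles, each consisting of $R$ rounds followed by a wait until all devices are ready. After each aggregation, pause for a time $h$ that is not counted in the ages.

Let $h\to0$ and $s_0h\to\infty$. With probability tending to one, every fast job of a cycle ends in the pause following its start, and no slow job ends in a pause. Each slow job is memoryless given its component, so on this event the cycle can be coupled to agree with the idealized one.

Each gap is at most $h$ plus the time for all running jobs to finish. Cycle lengths therefore have uniformly bounded second moments. The expected length and expected number of uploads of a cycle thus converge to their idealized values.

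By the renewal–reward theorem, the mean gap and yield can be made arbitrarily close to $\Delta$ and $\nu$. The lower bound on $m(\Delta)$ used above is continuous in $\Delta$. Both claims therefore hold for positive latencies and strictly increasing aggregation times. ∎
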